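# Smoothed ℓ₁ State Estimation Is Nearly Efficient on Every Linearized Power Network Under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—The familiar efficiency figures for robust state estimators presuppose many measurements per unknown, whereas power networks have only a few. This paper determines the statistical cost of robustness without any redundancy assumption, for the linearized measurement model with Gaussian noise of known variance σ². If each absolute residual |r| is replaced by √(r² + δ²), then the error covariance on clean data is at most a constant times the Cramér–Rao bound, for every network and every observable measurement set. The constant depends only on δ/σ, and it is below 1.1 for δ = 3σ. In contrast, there are planar N-bus networks on which the least-absolute-value estimator loses a factor of order N, and others on which Huber's estimator with any fixed threshold loses a factor of order √N. For convex losses with a bounded, concave score, the deciding property is how fast the curvature decays, and the critical exponential rate is located within a factor of two. For sufficiently large δ/σ, the effect of a bounded number of locally correctable bad data of arbitrary size is also bounded independently of the network size. Under sharpness and initialization conditions, the guarantees carry over to a proximal-linear solver for the quadratic ac model in the small-noise limit.**

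***Index Terms*—Bad data analysis, Cramér–Rao bound, least-absolute-value estimator, proximal-linear algorithm, robust regression.**

## I. Introduction

A control center learns the voltages of its network by fitting them to metered powers and voltage magnitudes. This task is known as power system state estimation (PSSE) [2]. Under Gaussian metering noise, weighted least squares (WLS) attains the Cramér–Rao bound (CRB) of the linearized model. A single gross error, however, can move the WLS estimate arbitrarily far.

Robust criteria were introduced for this reason. The best known are the least-absolute-value (LAV) criterion [3] and the quadratic-linear criterion of Huber [4], [6]. Wang, Zhu, Giannakis, and Sun [1] converted power flows into rank-one measurements and minimized their ℓ₁ misfit with a proximal-linear (prox-linear) method. They proved exact recovery from noiseless data under a stability condition. Their evidence for near-optimal accuracy under noise was numerical.

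Accuracy under ordinary noise matters because the estimator faces that noise at every scan. The textbook answer is that LAV is 64% efficient, and that Huber's estimator can be tuned to be 95% efficient. Both figures assume that the leverage of every measurement tends to zero. With N buses and M measurements, the average leverage is (2N − 1)/M, which does not vanish as a sparse grid grows. This leaves open whether a robust criterion with a fixed tuning retains any efficiency on large networks.

### A. Related Work

The CRB for ac state estimation is derived in [13]. For measurements of differences on a graph, the least-squares variance is an effective resistance [12].

The classical theory of robust regression is due to Huber [6] and, for LAV, to Bassett and Koenker [5]. Its extensions to a growing number d of unknowns require at least d/M → 0; see [7] and the comparison in [8]. When d/M tends to a positive constant, exact risk formulas are available for random dense matrices [9]. In that regime, LAV can be worse than least squares by a constant factor even under Laplace noise [10].

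The closest result is that of Lei, Bickel, and El Karoui [11], who treat fixed matrices with d proportional to M by means of Poincaré inequalities. They impose several conditions on the matrix and assume a strongly convex loss, which excludes bounded scores. They suggest that strong convexity should be removable for well-behaved matrices. To our knowledge, no convex loss with a fixed bounded score was known to have an efficiency guarantee valid for all matrices.

### B. This Paper

This paper gives such a guarantee for the smoothed ℓ₁ loss of [14], also called the pseudo-Huber loss. For the linearized model with Gaussian noise, the results are as follows.

1) On clean data, the error covariance is within an explicit factor of the CRB for every Jacobian of full column rank (Theorem 1). No condition is placed on size, topology, leverage, or meter type.
2) LAV and Huber's estimator have no such guarantee. Within a natural class of convex losses, the guarantee holds when the curvature decays more slowly than a certain exponential, and it fails when the score saturates at more than twice that rate (Theorem 2).
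3) For a sufficiently large threshold, the effect of correctable bad data is bounded in terms of the meters that back them up, rather than the whole network (Theorem 3).

The main new tool is a tail bound on each residual that holds for every matrix (Proposition 1). We combine it with known ingredients: the Lipschitz dependence of the scores on the data [15], Gaussian isoperimetry [16], a Poincaré inequality as in [11], and Thomson's principle for electrical networks.

Section II sets up the model. Section III presents the efficiency bound, and Section IV treats other losses and bad data. Section V returns to the ac model, and Section VI concludes.

*Notation:* Vectors and matrices are boldface. The superscripts $\mathcal T$ and $\mathcal H$ denote transpose and conjugate transpose, and $\preceq$ is the semidefinite order. The variable $Z$ is standard normal, and $\bar\Phi(t):=\Pr(Z\ge t)$.

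## II. System Modeling and Problem Formulation

### A. System Modeling

Let $\mathbf v\in\mathbb C^N$ collect the bus voltages, with the phase reference $v_1>0$. The measurements are

$$z_m=\mathbf v^{\mathcal H}\mathbf H_m\mathbf v+\epsilon_m+o_m,\qquad m=1,\dots,M \tag{1}$$

where $\mathbf H_m$ is Hermitian, $\epsilon_m$ is noise, and $o_m$ vanishes unless meter $m$ is bad. This covers squared magnitudes, flows, injections, and the rank-one measurements of [1]. Unless stated otherwise, $o_m=0$ and the measurements are scaled so that the $\epsilon_m$ are independent $\mathcal N(0,\sigma^2)$.

Identify perturbations $\mathbf u\in\mathbb C^N$ having $\Im(u_1)=0$ with vectors in $\mathbb R^d$, where $d=2N-1$. The Jacobian $\mathbf A\in\mathbb R^{M\times d}$ has rows given by

$$\mathbf a_m^{\mathcal T}\mathbf u:=2\Re(\mathbf v^{\mathcal H}\mathbf H_m\mathbf u). \tag{2}$$

We assume observability, meaning that $\mathbf A$ has full column rank. The CRB for a linear functional $\mathbf c\in\mathbb R^d$ of the state is $\sigma^2R(\mathbf c)$, where

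$$R(\mathbf c):=\mathbf c^{\mathcal T}(\mathbf A^{\mathcal T}\mathbf A)^{-1}\mathbf c. \tag{3}$$

### B. Robust State Estimation

In the linearized model, the error of the estimator with loss $\rho$ is

$$\hat{\mathbf u}\in\arg\min_{\mathbf u\in\mathbb R^d}\ \sum_{m=1}^M\rho(\epsilon_m-\mathbf a_m^{\mathcal T}\mathbf u). \tag{4}$$

This description is exact for linear measurements, as in the dc model. Section V relates it to (1).

Call $\rho$ *admissible* if it is even, convex, and continuously differentiable, and its score $\psi:=\rho'$ is concave on $[0,\infty)$ with

$$\psi'(0)=1,\qquad K:=\sup\psi<\infty .$$

The score is then 1-Lipschitz. Huber's loss, for which $\psi(t)=\min\{t,K\}$ when $t\ge0$, is admissible. The LAV loss $|t|$ will be treated separately.

Call an admissible loss *regular* if it is twice continuously differentiable and $\psi'>0$ everywhere. Our main example is

$$\rho_\delta(t):=\delta\sqrt{t^2+\delta^2},\qquad \psi(t)=\frac{t}{S(t)},\qquad \psi'(t)=\frac1{S(t)^3} \tag{5}$$

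with $S(t):=\sqrt{1+t^2/\delta^2}$ and $K=\delta$.

For a regular loss, the objective in (4) is coercive and has a positive definite Hessian. Hence $\hat{\mathbf u}$ is unique, and it is an odd, continuously differentiable function of $\boldsymbol\epsilon$. The residual $\mathbf r:=\boldsymbol\epsilon-\mathbf A\hat{\mathbf u}$ satisfies

$$\mathbf A^{\mathcal T}\psi(\mathbf r)=\mathbf 0 \tag{6}$$

where $\psi$ acts entrywise.

We call a loss *uniformly efficient* at noise level $\sigma$ if one finite $\Theta$ satisfies

$$\mathbb E[\hat{\mathbf u}\hat{\mathbf u}^{\mathcal T}]\preceq\Theta\,\sigma^2(\mathbf A^{\mathcal T}\mathbf A)^{-1} \tag{7}$$

for all matrices $\mathbf A$ of full column rank, of every size.

## III. Network-Independent Efficiency

A loss with a bounded score is nearly flat at large residuals. In a large network some residuals will be large, so the Hessian of (4) has no useful uniform lower bound. We avoid needing one by controlling the residuals one at a time.

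### A. A Residual Bound

For $t\ge0$, define the increasing function

$$\Omega(t):=\max\big\{t\psi(t),\ 4\psi(t)\,(t-\psi(t))\big\}. \tag{8}$$

*Proposition 1 (Residual tails):* Let $\rho$ be regular, and let $\mathbf A$ have full column rank. If $r_m(\boldsymbol\epsilon)\ge t>0\ge r_m(\boldsymbol\epsilon')$, then

$$\|\boldsymbol\epsilon-\boldsymbol\epsilon'\|_2^2\ge\Omega(t). \tag{9}$$

Consequently, under Gaussian noise,

$$\Pr(|r_m|\ge t)\le\Pr\big(\sigma^2Z^2\ge\Omega(t)\big)\quad\text{for all } m \text{ and } t>0. \tag{10}$$

*Proof:* Put $\mathbf f:=\psi(\mathbf r)$, and let $\Delta$ denote the difference between the values at $\boldsymbol\epsilon$ and $\boldsymbol\epsilon'$. By (6), $\Delta\mathbf f$ is orthogonal to the range of $\mathbf A$. Therefore

$$E:=\sum_k\Delta f_k\,\Delta r_k=\langle\Delta\mathbf f,\Delta\boldsymbol\epsilon\rangle .$$

Since $\psi$ is nondecreasing and 1-Lipschitz, $\Delta f_k\Delta r_k\ge(\Delta f_k)^2$ for each $k$. Thus $E\le\sqrt E\,\|\Delta\boldsymbol\epsilon\|_2$, and

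$$\Delta f_m\Delta r_m\le E\le\|\Delta\boldsymbol\epsilon\|_2^2 .$$

The same termwise inequality gives

$$\Delta f_m(\Delta r_m-\Delta f_m)\le\langle\Delta\mathbf f,\Delta\boldsymbol\epsilon\rangle-\|\Delta\mathbf f\|_2^2\le\tfrac14\|\Delta\boldsymbol\epsilon\|_2^2 .$$

Both $\psi(x)$ and $x-\psi(x)$ are odd and nondecreasing. Hence $\Delta f_m\ge\psi(t)$, $\Delta r_m\ge t$, and $\Delta r_m-\Delta f_m\ge t-\psi(t)$. This proves (9).

As $r_m$ is odd, the set $\{r_m\le0\}$ has probability at least 1/2. By (9), the set $\{r_m\ge t\}$ lies at distance at least $\sqrt{\Omega(t)}$ from it. Gaussian isoperimetry (Appendix A) yields $\Pr(r_m\ge t)\le\bar\Phi(\sqrt{\Omega(t)}/\sigma)$, and symmetry gives (10). ∎

### B. The Efficiency Bound

*Theorem 1:* Let $\rho=\rho_\delta$, and let $\mathbf A$ be any matrix of full column rank.

(a) Under Gaussian noise, put $\kappa:=\sigma^2/\delta^2$. The estimator is unbiased, and (7) holds with $\Theta=1+3\kappa+9\kappa^2+15\kappa^3$. If $\kappa<1/3$, then (7) also holds with

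$$\Theta=\frac1{\sqrt{1-3\kappa}}+\frac1{\sqrt{1+3\kappa}}-1. \tag{11}$$

(b) More generally, suppose that $\boldsymbol\epsilon$ and $-\boldsymbol\epsilon$ have the same law, and that this law satisfies a Poincaré inequality with constant $s^2$. Independence is not required. With $\hat{\mathbf u}_{\rm LS}:=(\mathbf A^{\mathcal T}\mathbf A)^{-1}\mathbf A^{\mathcal T}\boldsymbol\epsilon$ and an absolute constant $C$, every $\mathbf c$ satisfies

$$\mathbb E\big[\mathbf c^{\mathcal T}(\hat{\mathbf u}-\hat{\mathbf u}_{\rm LS})\big]^2\le C\Big(\frac{s^4}{\delta^4}+\frac{s^6}{\delta^6}\Big)s^2R(\mathbf c). \tag{12}$$

The proof is in Appendix B.

*Remark 1 (Numerical values):* Formula (11) gives $\Theta<1.091$ for $\delta=3\sigma$, and $\Theta<1.028$ for $\delta=4\sigma$. With a three-sigma threshold, every linear functional of the state is therefore estimated with at least 91% efficiency. This includes systems with injections, leverage points, and critical measurements.

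*Remark 2 (Order of the loss):* For small $\kappa$, (11) equals $1+\frac{27}4\kappa^2+O(\kappa^4)$. For a single unknown measured many times, the classical variance ratio $\mathbb E\psi^2/(\sigma\,\mathbb E\psi')^2$ is already $1+\frac32\kappa^2+O(\kappa^3)$. To leading order, the excess variance for the worst matrix is thus at most 4.5 times that of the classical case.

## IV. Other Losses and Bad Data

### A. Which Losses Are Uniformly Efficient

The negative results use *unit networks*. These have lossless lines of unit reactance, the flat state $\mathbf v=\mathbf 1$, one active flow meter per line, and one squared-magnitude meter per bus. Writing $\theta_n:=\Im(u_n)$, the flow rows of (2) are $\theta_n-\theta_{n'}$, and the magnitude rows involve only $\Re(u_n)$. Problem (4) therefore separates. For an angle difference, $R(\mathbf c)$ is the effective resistance between the two buses.

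*Theorem 2:* Let the noise be Gaussian.

(a) Suppose that $\rho$ is regular and $\psi'(t)\ge C^{-1}e^{-\gamma t}$ for $t\ge0$, where $C>0$ and $0<\gamma\sigma^2<2K$. Then $\rho$ is uniformly efficient.

(b) Suppose that $\rho$ is admissible and $K-\psi(t)\le Ce^{-\gamma t}$ for $t\ge0$, where $C>0$ and $\gamma\sigma^2>4K$. Then there are planar unit networks of bounded degree, angle differences $\mathbf c$, and numbers $\Lambda\to\infty$ such that

$$\Pr\big(\text{every minimizer of (4) has }(\mathbf c^{\mathcal T}\hat{\mathbf u})^2\ge\Lambda\,\sigma^2R(\mathbf c)\big)\ge\frac1{200}. \tag{13}$$

(c) For Huber's loss, (13) holds along such a sequence with $\Lambda=c_0\sqrt N$, where $c_0>0$ depends only on $K/\sigma$. For LAV, it holds with $\Lambda=N/2$.

The proof is in Appendix C.

*Remark 3 (A dichotomy):* Suppose that $\rho$ is regular and that $\gamma_0:=\lim_{t\to\infty}-t^{-1}\log\psi'(t)$ exists in $[0,\infty]$. Then $\rho$ is uniformly efficient at every noise level if and only if $\gamma_0=0$. It is uniformly efficient at no noise level if $\gamma_0=\infty$. The score $K\tanh(t/K)$ is intermediate: it is uniformly efficient for $\sigma<K$, and not for $\sigma>\sqrt2K$.

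*Remark 4 (Laplace noise):* Independent Laplace errors of scale $\sigma$ satisfy a Poincaré inequality with $s=2\sigma$ [16], and their least-squares covariance is twice the CRB. By (12), the smoothed estimator is within a constant factor of the CRB on every network. The LAV example in Appendix C extends to this noise by the central limit theorem. So LAV can lose a factor of order $N$ even where it is the maximum likelihood estimator.

*Remark 5 (Growing thresholds):* A Huber threshold of order $\sigma\sqrt{\log M}$ reproduces WLS on clean data with high probability. The pull of each bad datum then grows with the network. Theorem 1 requires no such growth.

### B. Accuracy in the Presence of Bad Data

Split the meters into a bad set $\mathcal B$ and a good set $\mathcal G$. Assume that the good rows have full column rank and carry Gaussian noise. Let $\hat{\mathbf u}_{\mathcal G}$ and $R_{\mathcal G}(\mathbf c)$ be defined from these rows alone, with $\rho=\rho_\delta$. Theorem 1 applies to $\hat{\mathbf u}_{\mathcal G}$, and $\sigma^2R_{\mathcal G}(\mathbf c)$ is the CRB of an oracle that discards $\mathcal B$.

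Whatever the bad meters report, the error $\mathbf u$ of the estimator that uses all meters satisfies

$$\sum_{m\in\mathcal G}\psi(\epsilon_m-\mathbf a_m^{\mathcal T}\mathbf u)\,\mathbf a_m+\sum_{m\in\mathcal B}f_m\mathbf a_m=\mathbf 0\quad\text{for some } |f_m|\le\delta. \tag{14}$$

*Condition 1:* There are $\eta\in(0,1]$ and numbers $\phi_m\in[0,1-\eta]$ such that

$$\sum_{m\in\mathcal B}|\mathbf a_m^{\mathcal T}\mathbf w|\le\sum_{m\in\mathcal G}\phi_m|\mathbf a_m^{\mathcal T}\mathbf w|\quad\text{for all }\mathbf w\in\mathbb R^d .$$

Put $\Gamma:=1+2\sum_{m\in\mathcal G}\phi_m^2$.

Condition 1 holds for some $\eta$ exactly when $\sum_{\mathcal B}|\mathbf a_m^{\mathcal T}\mathbf w|<\sum_{\mathcal G}|\mathbf a_m^{\mathcal T}\mathbf w|$ for all $\mathbf w\ne\mathbf 0$. This is the usual criterion for LAV to correct all errors on $\mathcal B$ in the noiseless linear model.

The number $\Gamma$ measures how much of the network is needed to back up the bad meters. For example, suppose that each bad flow in a unit network has two clean detours of at most $\ell$ lines, and that all these detours are line-disjoint. Taking $\phi_m=1/2$ on the detours gives $\eta=1/2$ and $\Gamma\le1+\ell|\mathcal B|$.

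*Theorem 3:* Let Condition 1 hold, let $\delta\ge16\sigma/\eta$, and fix $\mathbf c$. There is a random variable $W\ge0$, depending only on the noise of the good meters, with

$$\mathbb EW\le17\,\eta^{-5/2}\,\Gamma\,\delta\sqrt{R_{\mathcal G}(\mathbf c)} \tag{15}$$

and with the following property. With probability at least $1-\Gamma\exp(-\eta^2\delta^2/(64\sigma^2))$, every solution of (14) satisfies $|\mathbf c^{\mathcal T}(\mathbf u-\hat{\mathbf u}_{\mathcal G})|\le W$.

The proof is in Appendix D. The bad readings may be chosen after the noise has been seen. For fixed $\eta$, $\Gamma$, and confidence level, a constant ratio $\delta/\sigma$ keeps the error within a constant factor of the oracle's, however large the network is.

## V. Prox-Linear Solver for the AC Model

The prox-linear argument of [1], [17] extends to the smoothed loss. Define

$$F(\mathbf x):=\frac1M\sum_{m=1}^M\sqrt{(z_m-\mathbf x^{\mathcal H}\mathbf H_m\mathbf x)^2+\delta^2}.$$

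Let $F_{\mathbf y}$ be the convex function obtained by linearizing each quadratic form at $\mathbf y$. Choose $L>0$ such that $\frac1M\sum_m|\mathbf w^{\mathcal H}\mathbf H_m\mathbf w|\le\frac L2\|\mathbf w\|_2^2$ for all $\mathbf w$. Then $|F(\mathbf x)-F_{\mathbf y}(\mathbf x)|\le\frac L2\|\mathbf x-\mathbf y\|_2^2$. The iteration is

$$\mathbf x_{t+1}=\arg\min_{\mathbf x\in\mathbb C^N}\ F_{\mathbf x_t}(\mathbf x)+\frac L2\|\mathbf x-\mathbf x_t\|_2^2. \tag{16}$$

Let $F_0$ denote $F$ with $\delta=0$ and $\boldsymbol\epsilon=\mathbf 0$, the bad data being retained. Put $\mathrm{dist}(\mathbf x,\mathbf v):=\min_\varphi\|\mathbf x-e^{j\varphi}\mathbf v\|_2$.

*Condition 2:* For some $\mu>0$, it holds that $F_0(\mathbf x)-F_0(\mathbf v)\ge\mu\,\mathrm{dist}(\mathbf x,\mathbf v)$ for all $\mathbf x$.

This follows from the stability condition of [1], by [1, Lemma 1].

*Proposition 2:* Let Condition 2 hold. Put $D_t:=\mathrm{dist}(\mathbf x_t,\mathbf v)$ and $\nu:=\delta+\|\boldsymbol\epsilon\|_1/M$. Then

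$$\mu D_{t+1}\le LD_t^2+2\nu. \tag{17}$$

Suppose further that $D_0\le\mu/(2L)$, $\boldsymbol\epsilon=\sigma\boldsymbol\xi$, and $\delta=k\sigma$, with $\boldsymbol\xi$, $k$, and the network fixed. Let $\mathbf x^\sigma$ be any limit point of (16), rotated to the phase reference. As $\sigma\to0$, the vector $(\mathbf x^\sigma-\mathbf v)/\sigma$ stays bounded, and its limit points solve (14) with noise $\boldsymbol\xi$ and threshold $k$. Without bad data, it converges to the corresponding solution of (4).

*Proof:* The model error bound and the strong convexity of (16) give, for every $\mathbf y$,

$$F(\mathbf x_{t+1})\le F(\mathbf y)+L\|\mathbf y-\mathbf x_t\|_2^2-\tfrac L2\|\mathbf y-\mathbf x_{t+1}\|_2^2 .$$

Take for $\mathbf y$ the rotation of $\mathbf v$ nearest to $\mathbf x_t$, and use $|F-F_0|\le\nu$. This gives (17). Taking $\mathbf y=\mathbf x_t$ shows that the steps tend to zero. The optimality condition of (16) then implies that every limit point is stationary for $F$.

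For small $\sigma$ we have $\nu\le\mu^2/(8L)$. By induction, (17) gives $D_t\le\mu/(2L)$ and $D_{t+1}\le D_t/2+2\nu/\mu$. Hence $\limsup_t D_t\le4\nu/\mu$. Since $v_1>0$, it follows that $\|\mathbf x^\sigma-\mathbf v\|_2=O(\sigma)$.

Consider a sequence along which $(\mathbf x^\sigma-\mathbf v)/\sigma\to\mathbf u$. The Jacobian tends to $\mathbf A$, and each good residual divided by $\sigma$ tends to $\xi_m-\mathbf a_m^{\mathcal T}\mathbf u$. Each bad score divided by $\sigma$ stays in $[-k,k]$. Passing to a further subsequence in the stationarity equation gives (14). If $\mathcal B$ is empty, this equation has a unique solution. ∎

## VI. Conclusion

In the linearized Gaussian model, smoothing the ℓ₁ criterion at three standard deviations costs less than 10% in variance on every observable network. LAV and Huber's criterion can lose factors that grow polynomially with the network size. The difference is governed by the curvature that the loss retains at large residuals.

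Three questions remain. Theorem 2 does not decide the range $2K\le\gamma\sigma^2\le4K$. The bound of Theorem 3 grows with the number of bad data, so it does not give CRB accuracy when a fixed fraction of all meters is bad. Finally, how small the noise must be for the ac model to follow its linearization may depend on the network.

## Appendix

### A. Supporting Results

We use the following facts from [16]. Let $\mathcal S\subset\mathbb R^M$ be a Borel set of probability at least 1/2, and let $y>0$.

1) If $\boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, then the probability that $\boldsymbol\epsilon$ is at distance at least $y$ from $\mathcal S$ is at most $\bar\Phi(y/\sigma)$.
2) A law satisfies a Poincaré inequality with constant $s^2$ if $\mathrm{Var}(h)\le s^2\,\mathbb E\|\nabla h\|_2^2$ for all bounded, locally Lipschitz $h$. The Gaussian law above does so with $s=\sigma$.
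3) Under such an inequality, the probability in 1) is at most $e^{-y/(3s)}$.

If the law is symmetric and $h$ is odd and locally Lipschitz, then $\mathbb Eh^2\le s^2\,\mathbb E\|\nabla h\|_2^2$ even when $h$ is unbounded. This follows by clipping $h$ symmetrically and using monotone convergence.

*Lemma 1:* Let $\rho$ be regular. Put $q_m:=\psi'(r_m)\in(0,1]$ and $\mathbf p:=\mathbf A(\mathbf A^{\mathcal T}\mathbf A)^{-1}\mathbf c$, so that $\|\mathbf p\|_2^2=R(\mathbf c)$. The gradient of $\mathbf c^{\mathcal T}\hat{\mathbf u}$ with respect to $\boldsymbol\epsilon$ is $\mathbf p+\mathbf w$, where $\mathbf w\perp\mathbf p$ and

$$\|\mathbf w\|_2^2\le\sum_mp_m^2\,\frac{(1-q_m)^2}{q_m}. \tag{18}$$

*Proof:* Let $\mathbf Q:=\mathrm{diag}(q_m)$. Differentiating (6) shows that the gradient equals $\mathbf Q\mathbf A(\mathbf A^{\mathcal T}\mathbf Q\mathbf A)^{-1}\mathbf c$. It follows that $\mathbf A^{\mathcal T}\mathbf w=\mathbf 0$.

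Both $\mathbf p$ and $\mathbf Q^{-1}(\mathbf p+\mathbf w)$ lie in the range of $\mathbf A$, so both are orthogonal to $\mathbf w$. Therefore

$$\sum_m\frac{w_m^2}{q_m}=-\sum_m\frac{w_m}{\sqrt{q_m}}\cdot\frac{p_m(1-q_m)}{\sqrt{q_m}} .$$

By the Cauchy–Schwarz inequality, $\sum_mw_m^2/q_m$ is at most the right side of (18). Since $q_m\le1$, the claim follows. ∎

### B. Proof of Theorem 1

Put $T:=\max_m\mathbb E[(1-q_m)^2/q_m]$. The vector $\mathbf p$ is deterministic, so Lemma 1 gives $\mathbb E\|\mathbf w\|_2^2\le T\,R(\mathbf c)$. Apply the Poincaré inequality to the odd functions $\mathbf c^{\mathcal T}\hat{\mathbf u}$ and $\mathbf c^{\mathcal T}\hat{\mathbf u}-\mathbf p^{\mathcal T}\boldsymbol\epsilon$. For every regular loss, this yields

$$\mathbb E(\mathbf c^{\mathcal T}\hat{\mathbf u})^2\le(1+T)s^2R(\mathbf c),\qquad \mathbb E[\mathbf c^{\mathcal T}(\hat{\mathbf u}-\hat{\mathbf u}_{\rm LS})]^2\le Ts^2R(\mathbf c). \tag{19}$$

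If $T$ is finite, oddness also gives unbiasedness. It remains to bound $T$.

For $\rho_\delta$, fix $m$ and write $S:=S(r_m)\ge1$. Then $q_m=S^{-3}$, and

$$X:=\frac{r_m\psi(r_m)}{\delta^2}=S-\frac1S\ge\max\{S-1,\ 2\log S\}. \tag{20}$$

(a) By (10), $X$ is stochastically dominated by $\kappa Z^2$. From (20),

$$1+\frac{(1-q_m)^2}{q_m}=S^3+S^{-3}-1\le\min\big\{(1+X)^3,\ 2\cosh(3X/2)-1\big\}.$$

Both bounds increase with $X$. The first gives the polynomial value of $\Theta$, since $\mathbb EZ^4=3$ and $\mathbb EZ^6=15$. The second gives (11), since $\mathbb Ee^{\pm3\kappa Z^2/2}=(1\mp3\kappa)^{-1/2}$.

(b) Combining (9) with fact 3) gives $\Pr(X\ge x)\le2\exp(-\delta\sqrt x/(3s))$. Thus $\mathbb EX^2\le C's^4/\delta^4$ and $\mathbb EX^3\le C's^6/\delta^6$ for an absolute constant $C'$. By (20),

$$\frac{(1-q_m)^2}{q_m}\le\min\{1,9X^2\}(1+X)^3\le72(X^2+X^3).$$

Substituting in (19) proves (12). ∎

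### C. Proof of Theorem 2

Replacing $\rho(t)$ by $\rho(\sigma t)/\sigma^2$ changes $K$ to $K/\sigma$ and $\gamma$ to $\gamma\sigma$. We may therefore assume $\sigma=1$.

*Part (a).* Choose $K'$ with $\gamma/2<K'<K$. By (8), $\Omega(t)\ge4K't$ for all large $t$. By (10), $\Pr(|r_m|\ge t)\le e^{-2K't}$ for these $t$, whatever $\mathbf A$ is. Hence $1+T\le\max_m\mathbb E[1/q_m]\le C\max_m\mathbb Ee^{\gamma|r_m|}$ is bounded independently of $\mathbf A$. Now apply (19).

*Part (b).* We build a series-parallel network in four steps.

*Step 1: Forces.* Consider a two-terminal series-parallel network, with its lines oriented from one terminal to the other. Fix the terminal angle difference at $x$, and minimize the flow part of (4) over the internal angles. The minimum is a convex, continuously differentiable function of $x$. Call its derivative the *force* at $x$.

Forces add in parallel. In a series connection, the angle difference splits so that every part carries the force of the whole. In particular, a path with $\ell$ lines and total noise $X$ has force $\psi((x-X)/\ell)$.

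*Step 2: A block that is occasionally almost flat.* For an integer $J\ge2$, define $b$ by $\psi(b/J)=K/J$. Since $\psi'(0)=1$, we have $b\to K$ as $J\to\infty$. Fix $J$ so that $4b<\gamma$. For $t>1$, put

$$\ell:=\lceil Jt/b\rceil,\qquad h:=\ell b/J,\qquad\tau:=K-\psi(t-1).$$

An *arm* is a single line in series with a bundle of $J$ parallel paths of $\ell$ lines each. A *block* is two arms in parallel. Its effective resistance is $R_0=(1+\ell/J)/2$.

Let $\mathcal E$ be the following event. In the first arm, the single line has nonpositive noise and each path has total noise at most $-(h+t)$. In the second arm, the single line has nonnegative noise and each path has total noise at least $h+t$. As $t\to\infty$,

$$p_0:=\Pr(\mathcal E)=\tfrac14\,\bar\Phi\big((h+t)/\sqrt\ell\big)^{2J}=e^{-(4b+o(1))t}. \tag{21}$$

On $\mathcal E$, the angle difference across the first bundle is at most $-t$. Otherwise each of its paths would carry a force above $K/J$, because $\psi$ is strictly increasing on $[0,\infty)$ wherever it is below $K$. The single line would then carry a force above $K$, which is impossible.

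For $|x|\le1$, the angle difference across that single line is therefore at least $t-1$. So the first arm has force in $[K-\tau,K]$. Symmetrically, the second arm has force in $[-K,-K+\tau]$. Hence

$$\text{on }\mathcal E,\text{ the force of the block lies in }[-\tau,\tau]\text{ for all }|x|\le1. \tag{22}$$

*Step 3: A chain of blocks.* Let $y\ge8$ be an integer with $g:=\psi(1/y)>\tau$. Connect $n:=\lceil2y/p_0\rceil$ blocks in series.

For block $i$, let $x_i^+$ be the smallest angle difference at which its force is at least $g$. Let $x_i^-$ be the largest at which its force is at most $-g$. Both are finite, since the force tends to $\pm2K$ as $x\to\pm\infty$. We always have $x_i^-\le x_i^+$. By (22), $x_i^+-x_i^-\ge2$ if $\mathcal E$ occurs in block $i$. If $B$ counts such blocks, then

$$\sum_ix_i^+\ge\frac12\sum_i(x_i^++x_i^-)+B .$$

Negating the noise maps $(x_i^+,x_i^-)$ to $(-x_i^-,-x_i^+)$. The sum on the right is thus nonnegative with probability at least 1/2. The binomial variable $B$ has mean at least $2y$, so Chebyshev's inequality gives $\Pr(B<y)\le2/y\le1/4$.

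It follows that $\sum_ix_i^+\ge y$ with probability at least 1/4. On this event, the force of the chain is less than $g$ at every $x<y$.

*Step 4: Closing the loop.* Place a path of $y^2$ lines in parallel with the chain. Independently of the chain, its total noise is at least $2y$ with probability $\bar\Phi(2)$. Its force is then at most $-g$ at every $x<y$.

With probability at least $\bar\Phi(2)/4>1/200$, the total force is therefore negative at all $x<y$. Every minimizer then has terminal angle error at least $y$. Since $R(\mathbf c)\le nR_0\le3yR_0/p_0$, inequality (13) holds with

$$\Lambda=\frac{y\,p_0}{3R_0}. \tag{23}$$

Choose $y:=\lfloor e^{\gamma(t-1)}/(4C)\rfloor$. For large $t$, we have $y\ge8$ and $\psi(1/y)\ge1/(2y)>\tau$, as required. Since $R_0=O(t)$ and $\gamma>4b$, (21) and (23) give $\Lambda\to\infty$. The network is planar, and its degrees are at most $2J+2$.

*Part (c).* For Huber's loss, take $J=2$ and $t=K+1$ in the same construction. Then $\tau=0$, so every integer $y\ge8$ is allowed, while $p_0$ and $R_0$ are fixed. The network has $N=y^2+O(y)$ buses, and (23) is of order $\sqrt N$.

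For LAV, join two buses by three disjoint paths of lengths $1$, $\ell$, and $\ell$, so that $N=2\ell$. Let $X_0,X_1,X_2$ be their total noises. After minimizing over the internal angles, the loss is $\sum_i|x-X_i|$, which is minimized only at the median of the $X_i$. With probability $\bar\Phi(1)^2>1/200$, both $X_1$ and $X_2$ are at least $\sqrt\ell$, and then so is the median. Since $R(\mathbf c)\le1$, (13) holds with $\Lambda=N/2$. ∎

### D. Proof of Theorem 3

Rescale so that $\delta=1$. Then $\psi'=(1-\psi^2)^{3/2}$ and $t\psi(t)=\psi(t)^2/\sqrt{1-\psi(t)^2}$. All sums below run over $\mathcal G$. Assume $\mathbf c\ne\mathbf 0$, and let $\mathbf p$ be as in Lemma 1 for the good rows.

Let $t_m$ be the absolute residuals of $\hat{\mathbf u}_{\mathcal G}$. For a solution $\mathbf u$ of (14), put $x_m:=|\mathbf a_m^{\mathcal T}(\mathbf u-\hat{\mathbf u}_{\mathcal G})|$.

Since $\psi'$ is even and nonincreasing on $[0,\infty)$, the $m$th score changes in magnitude by at least $\psi(t_m+x_m)-\psi(t_m)$ between the two fits. Subtract (6) for the good rows from (14), and take the inner product with $\mathbf u-\hat{\mathbf u}_{\mathcal G}$. Condition 1 then gives

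$$\sum_mx_m\big[\psi(t_m+x_m)-\psi(t_m)\big]\le\sum_m\phi_mx_m. \tag{24}$$

Set $\lambda:=\eta/(2\|\mathbf p\|_2)$ and $\pi_m:=\phi_m+\lambda|p_m|$. Then $\pi_m\le1-\eta/2$ and $\sum_m\pi_m^2\le\Gamma$. Since $\mathbf c=\sum_mp_m\mathbf a_m$, (24) implies

$$\lambda\,|\mathbf c^{\mathcal T}(\mathbf u-\hat{\mathbf u}_{\mathcal G})|\le\sum_mx_m\big[\pi_m+\psi(t_m)-\psi(t_m+x_m)\big]. \tag{25}$$

Let $\mathcal A$ be the event that $\pi_m\le(1-\eta/4)(1-\psi(t_m))$ for all $m$. It does not depend on the bad readings.

On $\mathcal A$, a summand of (25) can be positive only if

$$1-\psi(t_m+x_m)\ge\tfrac\eta4\,(1-\psi(t_m)),$$

which implies $\psi'(t_m+x_m)\ge(\eta/4)^{3/2}\psi'(t_m)$. Positivity and concavity also give $x_m\psi'(t_m+x_m)\le\pi_m$. Each summand is at most $\pi_mx_m$, and hence at most $8\eta^{-3/2}\pi_m^2/\psi'(t_m)$. Thus, on $\mathcal A$,

$$|\mathbf c^{\mathcal T}(\mathbf u-\hat{\mathbf u}_{\mathcal G})|\le W:=16\,\eta^{-5/2}\|\mathbf p\|_2\sum_m\frac{\pi_m^2}{\psi'(t_m)} .$$

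By (10), (20), and $\sigma\le1/16$, we have $\mathbb E[1/\psi'(t_m)]\le(1-3\sigma^2)^{-1/2}\le17/16$. This proves (15).

It remains to bound the probability that $\mathcal A$ fails. If it fails at index $m$, then $\pi_m>0$ and

$$1-\psi(t_m)<\frac{\pi_m}{1-\eta/4}\le\min\Big\{1-\frac\eta4,\ \frac43\pi_m\Big\}.$$

Therefore $\psi(t_m)>\eta/4$ and $1-\psi(t_m)^2<4\pi_m$. It follows that $t_m\psi(t_m)>\eta^2/(32\sqrt{\pi_m})$.

Put $\zeta:=\eta^2/(64\sigma^2)\ge4$. By (10), failure at index $m$ has probability at most

$$e^{-\zeta/\sqrt{\pi_m}}\le e^{-\zeta}\pi_m^2,$$

where we used $e^{-\zeta(a-1)}\le a^{-4}$ for $a\ge1$. Summing over $m$ gives $\Pr(\mathcal A)\ge1-\Gamma e^{-\zeta}$. ∎
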